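# MODEL VALIDATION IN A POPULATION: LEARNING WITHOUT E-STABILITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper studies the mean dynamics of a continuum of agents who estimate models, test them, and redraw them at random after a rejection, while their average forecast feeds back into the data. Agents share a smooth procedure but run it at different speeds. When speeds are sufficiently dispersed, E-stability gives way to a weaker requirement. An equilibrium is locally stable if the feedback matrix has no *real* eigenvalue greater than or equal to one, and for generic interior equilibria this is also necessary. If the condition holds at every state, learning converges from every initial condition. This global result fails without dispersion. The economy follows the Harsanyi-Selten tracing path, with the agents' long-run response in place of the best reply, and this path selects among equilibria whenever it is regular. Finally, if tests and redraws use only the agents' own discounted statistics, a dispersed population is on average close to an equilibrium with nested information, even when the economy is unstable or nonstationary.

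JEL Classification Numbers: C62, C73, D83, D84

## 1. INTRODUCTION

A theory of learning must answer two questions. First, does learning lead to an equilibrium? Second, if there are several, which one does it select?

The standard answer to the first question is E-stability (Marcet and Sargent (1989), Evans and Honkapohja (2001)). Let $B(x)$ be the average forecast that agents would eventually adopt if the data were always generated under average forecast $x$. Learning is approximated by $\dot x=B(x)-x$, so an equilibrium is locally stable when all eigenvalues of $DB$ have real part below one. Even a unique equilibrium can fail this test.

Cho and Kasa (2015) address the second question. Their agent tests his model and draws another when it is rejected, and selection comes from differences in how long models survive. They consider a single agent, and assume that each model has a stable self-confirming equilibrium. In a large population the first question returns, because independent redraws average out and the shares of the models can themselves be unstable.

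This paper answers both questions for a population, starting from a feature of validation that Cho and Kasa identified. The lifetime of a model is exponential in a large deviation rate, which depends on the critical value of the test. Agents with modestly different critical values therefore revise at speeds that differ by orders of magnitude. Let $\varepsilon$ be the largest share of the population whose speeds lie within a factor of two of one another. For smooth validation procedures, and for $\varepsilon$ below a threshold that depends on the economy, I prove four results.

(1) *Local stability.* Non-real eigenvalues of $DB$ do not matter. An equilibrium is stable if no real eigenvalue is at least one. An interior equilibrium with a real eigenvalue above one, of odd multiplicity, is unstable (Proposition 4.3).

(2) *Global convergence.* Suppose equilibrium remains unique and regular whenever some share of the agents is frozen at arbitrary forecasts. Then learning converges from every initial condition (Theorem 4.4). A sequence of speed distributions eventually achieves this stability in every such economy if and only if $\varepsilon\to0$ along it (Proposition 4.5).

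(3) *Selection.* Start from a common prior forecast $x_0$, and let $s$ be the share of agents who have had time to revise. The economy stays within $O(\varepsilon)$ of the solution of
$$z=(1-s)x_0+sB(z),$$
as long as that solution is regular in the sense of Definition 3.4. This is the tracing procedure of Harsanyi (1975) and Harsanyi and Selten (1988), applied to $B$. It was proposed as a model of introspection. Here it describes model selection in real time.

(4) *Arbitrary economies.* Suppose tests and redraws depend only on each agent's own discounted statistics. Then, over long horizons and with no assumption of stability or stationarity, those statistics are on average close to true conditional expectations with respect to nested information sets (Theorem 4.7).

The argument rests on one observation. From the standpoint of any agent, faster agents have already adjusted and slower agents are standing still. Only a share of order $\varepsilon$ moves on his own time scale, and that is too few to destabilize him. Stability can therefore be passed from the fastest agents to the slowest, without being assumed for any of them.

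There is earlier work on unequal speeds. Fisher and Fuller (1958) and McFadden (1968) show that widely separated adjustment speeds across *markets* give stability under Hicksian conditions on principal minors. Closest to this paper, Leslie and Collins (2003) put each *player* on a separate time scale and obtain convergence in some games where fictitious play cycles. Their general theorem assumes that each fast subsystem is globally stable. Here speeds differ among otherwise identical agents, need not be separated by gaps, and deliver that stability as a conclusion. Giannitsarou (2003) and Honkapohja and Mitra (2006) derive local stability conditions with heterogeneous gains. That long or distributed memory enlarges linear stability regions is also known (Matignon (1996), Atay (2003)). I know of no earlier derivation of the tracing path from dispersed learning.

Foster and Young (2003) obtain equilibrium from hypothesis testing by finitely many players, through a joint random search that is unavailable to a continuum. Branch and Evans (2006) introduce the population equilibrium used in Section 5, and Ba (2022) studies model switching by a single Bayesian. The proof of Theorem 4.7 uses the known principle that a bounded sequence is nearly stationary at most time scales (Drucker (2013), Feige, Koren, and Tennenholtz (2017), Qiao and Valiant (2019)).

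Section 2 gives an example, and Section 3 sets out the framework. Section 4 contains the main results. Section 5 applies them to a cobweb model and describes a cascade of model replacements. Section 6 concludes.

## 2. AN EXAMPLE

Three markets are arranged in a ring. For each market, every agent holds one of two models, "up" ($+1$) or "down" ($-1$). Let $x_j$ be the average opinion about market $j$. Optimism in one market depresses the next, so that market $j$ moves by $\pm1$ with mean
$$B_j(x)=-\tanh(\beta x_{j-1}),\qquad \beta>0, \tag{2.1}$$
where indices are taken modulo 3.

Agents of type $\theta\in[0,1]$ review each of their models at Poisson rate $2r_\theta$. A model is rejected if the current move contradicts it, and its replacement is chosen by a fair coin. Model $\pm1$ is thus rejected with probability $(1\mp B_j)/2$. The mean opinion $b_\theta\in[-1,1]^3$ of type $\theta$ obeys
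$$\dot b_\theta=r_\theta\,(B(x)-b_\theta),\qquad x=\int_0^1b_\theta\,d\theta. \tag{2.2}$$

The only equilibrium is $x=0$, where $DB$ has eigenvalues $-\beta$ and $\beta e^{\pm i\pi/3}$. With a common speed, (2.2) is the E-stability equation, and the equilibrium is unstable for $\beta>2$. In fact (2.1) is the logit reply in Jordan's (1993) matching pennies game, on which Hart and Mas-Colell (2003) base their impossibility theorem.

Now let $\log r_\theta$ be uniform on an interval of length $L$, with $r_0$ the highest speed and $r_1$ the lowest. The linearization has a mode $e^{\omega t}$ with $\operatorname{Re}\omega\ge0$ only if $\lambda\Gamma(\omega)=1$ for some eigenvalue $\lambda$, where
$$\Gamma(\omega)=\int_0^1\frac{r_\theta}{r_\theta+\omega}\,d\theta. \tag{2.3}$$
Here $\Gamma(\omega)=L^{-1}\log[(\omega+r_0)/(\omega+r_1)]$. On the closed right half-plane, $\operatorname{Re}\Gamma>0$ and $|\operatorname{Im}\Gamma|<\pi/(2L)$. Hence there is no such mode once $L\ge\pi\beta/\sqrt3$. For $\beta=2.5$, a hundredfold range of speeds is enough, as when some agents review weekly and others every two years.

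This calculation is only local. But at *every* $x$, the characteristic polynomial of $DB(x)$ is $\lambda^3+c(x)$ with $c(x)>0$, so its only real root is negative. Theorem 4.4 will then show that, for every $\beta$, sufficient dispersion makes the equilibrium globally stable.

## 3. A GENERAL FRAMEWORK

**3.1. Models and Data.** There is a continuum of agents, with types $\theta$ uniform on $[0,1]$. The data-generating process depends on an aggregate $x\in\mathbb R^d$, such as the average coefficients of the forecasting rules in use. Let $f(x)\in\mathbb R^k$ be the resulting moments of the data. Each agent keeps a discounted estimate $\sigma$ of these moments.

There are $m$ models. An agent who uses model $i$, fitted to $\sigma$, contributes $a_i(\sigma)\in\mathbb R^d$ to the aggregate. On his own clock, he rejects the model at hazard rate $h_i(\sigma,x)$, and then draws model $j$ with probability $\pi_j(\sigma,x)$.

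**Assumption 3.1.** *The functions $f,a_i,h_i,\pi_i$ are defined everywhere, bounded, and twice continuously differentiable with bounded first and second derivatives. The values of $f$ lie in a compact convex set $\Sigma$, and those of each $a_i$ lie in a compact convex set $X$. There is $\underline h>0$ such that $h_i\ge\underline h$.*

The last condition says that every model runs some risk of rejection.

**3.2. Model Updating and Validation.** Type $\theta$ runs the procedure at speed $r_\theta$. Types are ordered from fast to slow, so $r_\theta$ is nonincreasing, with $0<r_1\le r_0<\infty$. Let the row vector $p_\theta$ give the shares of the models among agents of type $\theta$, and write $w_\theta=(\sigma_\theta,p_\theta)$. The dynamics are
$$\dot\sigma_\theta=r_\theta\,(f(x)-\sigma_\theta),\qquad \dot p_\theta=r_\theta\,p_\theta Q(\sigma_\theta,x),\qquad Q_{ij}=h_i\,(\pi_j-\mathbf 1_{\{i=j\}}), \tag{3.4}$$
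$$x=\int_0^1b_\theta\,d\theta,\qquad b_\theta=a(w_\theta):=\sum_ip_{\theta,i}\,a_i(\sigma_\theta). \tag{3.5}$$
I abbreviate (3.4) as $\dot w_\theta=r_\theta F(w_\theta,x)$. A *profile* is a measurable map $\theta\mapsto w_\theta\in\Sigma\times\Delta^{m-1}$. The system is Lipschitz in the supremum norm and leaves the set of profiles invariant, so it has unique global solutions. Stability refers to this norm.

Equation (3.4) is a population counterpart of Cho and Kasa's representation, with a mean ODE for the estimates and a Markov chain for the model. I take it as the primitive. It has two readings:

- The speed $r_\theta$ is the agent's gain. With $m=1$, this gives the mean dynamics of constant gain learning.
- Estimation is fast and $\sigma$ drops out, so that $r_\theta$ reflects how often the agent tests, or at what significance level.

**3.3. Equilibria.** If $x$ were held fixed, every type would converge to
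$$w^*(x)=(f(x),q(x)),\qquad q_i(x)\propto\frac{\pi_i(f(x),x)}{h_i(f(x),x)}.$$
Each model is weighted by its expected lifetime. When $h_i=e^{-S_i/\eta}$ and $\eta$ is small, $q$ concentrates on the model with the largest rate $S_i$ among those that can be drawn, as in Cho and Kasa. The *response* of the population is $B(x)=a(w^*(x))\in X$.

**Definition 3.2.** *An equilibrium is a fixed point of $B$. For $s\in[0,1]$ and $y\in X$, an equilibrium of the partial economy $(s,y)$ is a solution $z$ of*
$$z=(1-s)y+sB(z).$$
*The economy is hereditarily determinate if $I-sDB(z)$ is invertible at every equilibrium of every partial economy.*

In a partial economy a share $1-s$ of the agents is frozen, with average forecast $y$. Hereditary determinacy holds if $DB(x)$ has no real eigenvalue in $[1,\infty)$ for any $x\in X$. This is a relative of Kellogg's (1976) condition for a unique fixed point.

**3.4. Dispersion.**

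**Definition 3.3.** *The dispersion index is $\varepsilon=\sup_{\rho>0}\operatorname{Leb}\{\theta:\rho\le r_\theta\le2\rho\}$. The active share at date $t$ is $s(t)=\operatorname{Leb}\{\theta:r_\theta t\ge1\}$.*

Small $\varepsilon$ means wide dispersion. The distribution of speeds is otherwise arbitrary, and may have atoms or gaps. Summing over dyadic bands gives
$$\int_0^1\min\{r_\theta/\rho,\ \rho/r_\theta\}\,d\theta\le4\varepsilon\qquad\text{for all }\rho>0. \tag{3.6}$$
The function $s(t)$ is right-continuous and rises from $s(0)=0$ to $s(1/r_1)=1$. It satisfies $s(2t)-s(t)\le\varepsilon$, so its jumps are at most $\varepsilon$.

**3.5. Tracing Paths.** Given an initial profile, let $y(s)=\int_s^1b_\theta(0)\,d\theta$. With a common prior forecast, $y(s)=(1-s)x_0$.

**Definition 3.4.** *A tracing path on $[0,\bar s]$ is a continuous solution of*
$$z(s)=y(s)+sB(z(s)). \tag{3.7}$$
*It is $\Lambda$-regular if $\|(I-\theta DB(z(s)))^{-1}\|\le\Lambda$ whenever $0\le\theta\le s\le\bar s$.*

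A path is regular for some $\Lambda$ exactly when $sDB(z(s))$ never has a real eigenvalue in $[1,\infty)$. If $\bar s=1$, its endpoint is an equilibrium.

## 4. ANALYSIS

Assumption 3.1 is maintained throughout. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the primitives in that assumption and, where relevant, on $\Lambda$. They never depend on the distribution of speeds.

**4.1. A Single Type.** The first result says that an agent tracks any slowly moving path that stays close to the aggregate.

**Lemma 4.1.** *Let $\dot w=rF(w,x(t))$ on $[t_0,t]$, with $w(t_0)\in\Sigma\times\Delta^{m-1}$, and let $\zeta$ be a Lipschitz path in $\mathbb R^d$. Put $e=|w-w^*(\zeta)|$ and $D=|x-\zeta|+|\dot\zeta|/r$. Then*
$$e(t)\le C\exp\{-cr(t-t_0)\}\,e(t_0)+C\int_{t_0}^tr\exp\{-cr(t-\tau)\}\,D(\tau)\,d\tau .$$

*Proof.* Let $u=\sigma-f(\zeta)$ and $v=p-q(\zeta)$. Since $q(\zeta)Q(f(\zeta),\zeta)=0$,
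$$\dot u=-ru+O(rD),\qquad \dot v=r\,vQ(\sigma,x)+O\big(r(D+|u|)\big).$$
The coordinates of $v$, and those of its forcing term, sum to zero. On such vectors $vQ=-\underline hv+v\tilde Q$, where $\tilde Q$ is the Markov generator with hazards $h_i-\underline h$. Markov evolutions do not increase the $\ell^1$ norm, so the unforced equation for $v$ contracts at rate $r\underline h$. Variation of constants, first for $u$ and then for $v$, gives the claim with $c=\min\{1,\underline h\}/2$. □

**4.2. The Tracing Approximation.** Write $G_\theta(z)=z-\theta B(z)$. Let $K\ge1$ be a Lipschitz constant of $DB$, and put $\delta=1/(2\Lambda K)$. I use the inverse function theorem in its usual quantitative form. If $\|DG_\theta(\zeta)^{-1}\|\le\Lambda$, then on the closed ball of radius $\delta$ around $\zeta$,
$$|z-z'|\le2\Lambda\,|G_\theta(z)-G_\theta(z')|,\qquad\|DG_\theta(z)^{-1}\|\le2\Lambda, \tag{4.8}$$
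and the image of this ball contains the ball of radius $\delta/(2\Lambda)$ around $G_\theta(\zeta)$. Since $y$ is Lipschitz, (4.8) implies that a $\Lambda$-regular path is $C$-Lipschitz.

For a solution of (3.4)-(3.5), define
$$V=\sup_{\theta,t}|w_\theta(t)-w^*(x(t))|.$$
Always $V\le C$. Since $F(w^*(x),x)=0$, we also have $|\dot b_\theta|\le CVr_\theta$.

**Proposition 4.2.** *For every $\Lambda$ there are $\varepsilon_0>0$ and $C$ with the following property. If $\varepsilon\le\varepsilon_0$ and the initial profile has a $\Lambda$-regular tracing path on $[0,\bar s]$, then*
$$|x(t)-z(s(t))|\le C\varepsilon V\qquad\text{whenever }s(t)\le\bar s.$$

*Proof.* Let $Y_\theta(t)=\int_\theta^1b_\phi(t)\,d\phi$ be the contribution of the types slower than $\theta$. By (3.6),
$$|\partial_tY_\theta(t)|\le C\varepsilon Vr_\theta,\qquad|Y_{s(t)}(t)-y(s(t))|\le C\varepsilon V. \tag{4.9}$$
The second bound uses $r_\phi t<1$ for $\phi>s(t)$.

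Fix $T$ with $s(T)\le\bar s$. Suppose for now that
$$|x(t)-z(s(t))|\le\kappa\qquad\text{for all }t\le T, \tag{4.10}$$
where $\kappa>0$ is a small constant chosen in Step 1.

*Step 1: Partial equilibria.* Fix $t\le T$, and write $s=s(t)$. On $[t/2,t]$ the active share is within $\varepsilon$ of $s$, so $x$ is within $\kappa+C\varepsilon$ of $z(s)$. Lemma 4.1, with the constant path $\zeta=z(s)$, gives
$$|b_\phi(t)-B(z(s))|\le C\exp\{-cr_\phi t/2\}+C(\kappa+\varepsilon).$$
For $\phi<s$ we have $r_\phi t\ge1$, and the exponential is at most $C/(r_\phi t)$. By (3.6), its integral over these types is at most $C\varepsilon$. Equation (3.7) gives $G_\theta(z(s))=y(s)+(s-\theta)B(z(s))$. Combining these facts with (4.9),
$$|Y_\theta(t)-G_\theta(z(s))|\le C(\kappa+\varepsilon)\qquad\text{for }\theta\le s.$$
Choose $\kappa$ and $\varepsilon_0$ so that the right side is at most $\delta/(4\Lambda)$. Then the equation
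$$Z_\theta(t)=Y_\theta(t)+\theta B(Z_\theta(t)) \tag{4.11}$$
has a unique solution within $\delta$ of $z(s)$, and this solution is within $\delta/2$ of $z(s)$. It is the equilibrium that would prevail if the types below $\theta$ adjusted fully while the rest were frozen. Note that $Z_0(t)=x(t)$.

*Step 2: How partial equilibria move.* Reduce $\varepsilon_0$ so that $z$ moves by at most $\delta/2$ over intervals of length $\varepsilon$. If $\theta\le s(t)$ and $t\le t'\le\min\{2t,T\}$, then $Z_\theta(t)$ and $Z_\theta(t')$ both lie within $\delta$ of $z(s(t))$. By (4.8) and (4.9), $Z_\theta$ is Lipschitz in time, with
$$|\partial_tZ_\theta(t)|\le C\varepsilon Vr_\theta. \tag{4.12}$$
So $Z_\theta$ is nearly constant on type $\theta$'s own time scale.

By (4.8), $Z_\theta(t)$ is also Lipschitz in $\theta$. Differentiating (4.11) gives, for almost every $\theta$,
$$(I-\theta DB(Z_\theta))\,\partial_\theta Z_\theta=B(Z_\theta)-b_\theta.$$
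Put $e_\theta(t)=|w_\theta(t)-w^*(Z_\theta(t))|$. Integrating from $Z_0=x$,
$$|x(t)-Z_\theta(t)|\le C\int_0^\theta|b_\phi(t)-B(Z_\phi(t))|\,d\phi\le C\int_0^\theta e_\phi(t)\,d\phi. \tag{4.13}$$

*Step 3: Gronwall's inequality across types.* Define the bounded nondecreasing function
$$g(\theta)=\sup\{|x(t)-Z_\phi(t)|:\ t\le T,\ \phi\le\min\{\theta,s(t)\}\}.$$
For $\phi<s(t)$, apply Lemma 4.1 on $[1/r_\phi,t]$ with $\zeta=Z_\phi$. The initial error is at most $V+Cg(\phi)$. By (4.12), $D\le g(\phi)+C\varepsilon V$. Hence
$$e_\phi(t)\le CV\exp\{-c(r_\phi t-1)\}+Cg(\phi)+C\varepsilon V. \tag{4.14}$$
Substitute this into (4.13), and use (3.6) again to integrate the exponential. The result is
$$g(\theta)\le C\varepsilon V+C\int_0^\theta g(\phi)\,d\phi.$$
Gronwall's inequality gives $g(1)\le C\varepsilon V$, with $C$ independent of $T$. By (4.8) and (4.9), we also have $|Z_{s(t)}(t)-z(s(t))|\le C\varepsilon V$. The claimed bound therefore holds on $[0,T]$.

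*Step 4: Removing (4.10).* The function $|x(t)-z(s(t))|$ starts at zero, is right-continuous, and has jumps of size at most $C\varepsilon$. Suppose it first reaches or exceeds $\kappa/2$ at a date $T$ with $s(T)\le\bar s$. For small $\varepsilon_0$, (4.10) holds on $[0,T]$. Step 3 then bounds the function at $T$ by $C\varepsilon<\kappa/2$, a contradiction. Thus (4.10) holds for every $T$ with $s(T)\le\bar s$. □

**4.3. Local Stability.** Identify an equilibrium $x^*$ with the constant profile $w^*(x^*)$. Call it *interior* if $f(x^*)$ is in the interior of $\Sigma$ and every $q_i(x^*)$ is positive.

**Proposition 4.3.** *Let $x^*$ be an equilibrium.*

(a) *Suppose $DB(x^*)$ has no real eigenvalue in $[1,\infty)$. Then $x^*$ is exponentially stable for all sufficiently small $\varepsilon$. The threshold for $\varepsilon$, and the radius of a ball of profiles attracted to $x^*$, depend only on the primitives and on a bound for $\max_{\theta\in[0,1]}\|(I-\theta DB(x^*))^{-1}\|$.*

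(b) *Suppose $x^*$ is interior and $DB(x^*)$ has a real eigenvalue above one with odd algebraic multiplicity. Then $x^*$ is unstable for all sufficiently small $\varepsilon$.*

*Proof.* (a) Let $\chi$ be the distance of the initial profile from $w^*(x^*)$. Then $y(s)=G_s(x^*)+O(\chi)$ and $y(1)=0$. For $\chi$ below a fixed radius, the inverse function theorem gives a uniformly regular tracing path with $|z(s)-x^*|\le C\chi$ and $z(1)=x^*$.

Let $U=\sup_t|x(t)-x^*|$. Lemma 4.1 with $\zeta=x^*$ shows that all types stay within $C(\chi+U)$ of $w^*(x^*)$. Thus $V\le C(\chi+U)$, and Proposition 4.2 gives
$$U\le C\chi+C\varepsilon(\chi+U).$$
For small $\varepsilon$ it follows that $U\le C\chi$. The profile therefore stays within $C\chi$ of the equilibrium.

For $t\ge1/r_1$ we have $s(t)=1$, so Proposition 4.2 gives the sharper bound $|x(t)-x^*|\le C\varepsilon\chi$. Applying Lemma 4.1 from date $1/r_1$,
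$$\sup_\theta|w_\theta(t)-w^*(x^*)|\le C\chi\exp\{-c(r_1t-1)\}+C\varepsilon\chi.$$
For small $\varepsilon$, this is at most $\chi/2$ when $t$ is a fixed multiple of $1/r_1$. Repeating the argument from that date gives exponential convergence.

(b) Evaluate $J=D_wF$, $H=D_xF$ and $A=Da$ at the equilibrium, on the tangent space of $\Sigma\times\Delta^{m-1}$. The matrix $J$ is block triangular. Its diagonal blocks are $-I$ and the restriction of $Q$ to zero-sum vectors, so its eigenvalues have negative real parts. The linearized system is
$$\dot v_\theta=r_\theta(Jv_\theta+Hu),\qquad u=\int_0^1Av_\theta\,d\theta.$$
Put
$$R(\xi)=A(\xi I-J)^{-1}H,\qquad M(\omega)=\int_0^1R(\omega/r_\theta)\,d\theta.$$
If $\omega>0$ and $M(\omega)u=u$ for some $u\ne0$, then $v_\theta=((\omega/r_\theta)I-J)^{-1}Hu$ is an eigenfunction with eigenvalue $\omega$.

Differentiating $F(w^*(x),x)=0$ shows that $R(0)=DB(x^*)$. For $\xi>0$ we have $\|R(\xi)-R(0)\|\le C\xi$ and $\|R(\xi)\|\le C/\xi$. By (3.6), uniformly in $\omega>0$,
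$$M(\omega)=s(1/\omega)\,DB(x^*)+O(\varepsilon).$$
The polynomial $\det(I-sDB(x^*))$ has a zero of odd order in $(0,1)$, so it is negative at some $s_0\in(0,1)$. Choose $\omega$ with $|s(1/\omega)-s_0|\le\varepsilon$. For small $\varepsilon$, $\det(I-M(\omega))<0$. This determinant is continuous and tends to one as $\omega\to\infty$, so it has a positive zero.

The linearization thus has a positive eigenvalue. A rest point of a Banach space ODE is unstable if its bounded linear part has spectrum in the open right half-plane and the remainder is of quadratic order (Henry (1981), Section 5.1). Assumption 3.1 gives the quadratic bound. □

**4.4. Global Convergence and Selection.** The main result now follows.

**Theorem 4.4.**

(a) *For every $\Lambda$ there are $\varepsilon_0>0$ and $C$ with the following property. If $\varepsilon\le\varepsilon_0$ and the initial profile has a $\Lambda$-regular tracing path on $[0,1]$, then*
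$$\sup_{t\ge0}|x(t)-z(s(t))|\le C\varepsilon\qquad\text{and}\qquad\lim_{t\to\infty}x(t)=z(1).$$

(b) *Suppose the economy is hereditarily determinate. Then every partial economy has exactly one equilibrium, and there is a single $\Lambda$ for which (a) applies to every initial profile. For all sufficiently small $\varepsilon$, the equilibrium is globally asymptotically stable.*

*Proof.* (a) The bound is Proposition 4.2. It gives $|x(t)-z(1)|\le C\varepsilon$ for $t\ge1/r_1$. By Lemma 4.1, the profile eventually comes within $C\varepsilon$ of $w^*(z(1))$. Regularity at $s=1$ is the hypothesis of Proposition 4.3(a), whose radius of attraction does not depend on $\varepsilon$. Convergence follows.

(b) The set $\Omega=\{(s,Y):s\in[0,1],\ Y\in(1-s)X\}$ is compact and convex. For $(s,Y)\in\Omega$, every solution of $G_s(z)=Y$ lies in $X$ and is an equilibrium of a partial economy. The set of triples $(s,Y,z)$ that solve this equation is compact, so $\|DG_s(z)^{-1}\|$ has a bound $\Lambda$ on it.

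By compactness and the implicit function theorem, the number of solutions is finite and locally constant on $\Omega$. It equals one at $s=0$, and hence everywhere. The solution $Z(s,Y)$ is locally Lipschitz with a uniform constant. Since $\Omega$ is convex, it is Lipschitz.

For any initial profile, $z(s)=Z(s,y(s))$ is a tracing path. For $\theta\le s$,
$$G_\theta(z(s))=y(s)+(s-\theta)B(z(s))\in(1-\theta)X,$$
so the path is $\Lambda$-regular. It ends at the unique equilibrium $Z(1,0)$. Part (a) gives global convergence, and Proposition 4.3(a) gives stability. □

No weaker condition on speeds would suffice for part (b).

**Proposition 4.5.** *Take any sequence of speed distributions whose dispersion indices do not tend to zero. There is a hereditarily determinate economy, with $d=2$ and $m=1$, whose equilibrium is unstable for infinitely many members of the sequence.*

*Proof.* Along a subsequence there are $\gamma>0$ and $\rho_n>0$ such that a share of at least $\gamma$ has speeds in $[\rho_n,2\rho_n]$. Let $\Gamma_n$ be given by (2.3).

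On the disc $|\omega-\rho_n|\le\rho_n/4$, we have $|\arg(r+\omega)|<\pi/8$ for every $r>0$. So $\operatorname{Re}[r/(r+\omega)^2]$ is positive, and it is at least $1/(16\rho_n)$ when $r\in[\rho_n,2\rho_n]$. Therefore $\operatorname{Re}(-\Gamma_n')\ge\gamma/(16\rho_n)$ on the disc, and $|\Gamma_n(\omega)-\Gamma_n(\rho_n)|\ge\gamma/64$ on its boundary. By Rouché's theorem, $\Gamma_n$ takes in the disc every value at distance less than $\gamma/64$ from $\Gamma_n(\rho_n)\in(0,1)$.

Pass to a further subsequence along which $\Gamma_n(\rho_n)$ converges. There is then a fixed non-real $\lambda$ such that, for all large $n$, the equation $\lambda\Gamma_n(\omega)=1$ has a root with positive real part.

Identify $\mathbb R^2$ with $\mathbb C$, and let $\Sigma$ and $X$ be the discs of radius 1 and 2 around zero. Let $a_1$ be the identity on $\Sigma$, extended smoothly with values in $X$. On $X$, put
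$$f(x)=\lambda x\,(1+|x|^2/\tau^2)^{-\mu/2}.$$
Its Jacobian is a positive scalar times the product of multiplication by $\lambda$ and a matrix within $\mu$ of the identity. For small $\mu\in(0,1)$, it therefore has no real eigenvalue, whatever the value of $\tau$. Extend $f$ by the same formula, multiplied by a smooth cutoff that vanishes for $|x|\ge3$. Since $|f(x)|\le|\lambda|\tau^\mu|x|^{1-\mu}$, its values lie in $\Sigma$ when $\tau$ is small.

In this economy $B=f$, so hereditary determinacy holds. The linearization at zero is $\dot v_\theta=r_\theta(\lambda\int v_\phi\,d\phi-v_\theta)$. The roots found above are eigenvalues of it, and instability follows as in Proposition 4.3(b). □

The global approximation also survives sampling error, uniformly over time.

**Proposition 4.6.** *Let the economy be hereditarily determinate. Suppose $a_i$, $h_i$ and $\pi_i$ in (3.4)-(3.5) are evaluated at $\sigma_\theta+N_\theta(t)$, where $N$ is a jointly measurable random process with $\mathsf E|N_\theta(t)|\le\nu$. Let $z$ be the tracing path of the deterministic initial profile without noise. Then*
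$$\sup_t\mathsf E|x(t)-z(s(t))|\le C(\varepsilon+\nu).$$

*Proof.* Put $Y_\theta=\int_\theta^1a(w_\phi)\,d\phi$ and $Z_\theta=Z(\theta,Y_\theta)$, using the global solution from Theorem 4.4(b). Steps 1 and 4 of Proposition 4.2 are then unnecessary. The bounds (4.9) and (4.12) hold with $V$ replaced by a constant. Since $|x-Z_0|\le C\int|N_\phi|\,d\phi$, this term is added to the last expression in (4.13). In Lemma 4.1, $|N_\theta|$ is added to $D$.

Define $g$ with $\mathsf E|x(t)-Z_\phi(t)|$ in place of $|x(t)-Z_\phi(t)|$. Taking expectations in Step 3 gives $g(\theta)\le C(\varepsilon+\nu)+C\int_0^\theta g$, and the conclusion follows as before. □

For example, martingale noise in the data with a bounded variance rate produces estimation errors with $\nu=O(\sqrt{r_0})$.

**4.5. Arbitrary Economies.** Now drop every restriction on the feedback. Replace $f(x(t))$ in (3.4) by any measurable path $\xi(t)\in\Sigma$. For instance, $\xi(t)=f_t(x(t))$, where fundamentals change in any way at all. Assume that $h$ and $\pi$ depend on $\sigma$ alone. An agent whose statistics are fixed at $\sigma$ then converges to a state $W(\sigma)$, and $w^*(x)=W(f(x))$.

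An *equilibrium with nested information* consists of a random aggregate $x$, the moments $\xi$ that it generates, and $\sigma$-fields $\mathcal I_\theta$ that become coarser as $\theta$ rises, such that
$$x=\int_0^1a\big(W(\mathsf E[\xi\mid\mathcal I_\theta])\big)\,d\theta. \tag{4.15}$$
Each agent responds to the true moments, conditional on what he knows. If there is one model and $a_1$ is the identity on $\Sigma$, this is a rational expectations equilibrium with dispersed information, in which sunspots are allowed.

**Theorem 4.7.** *Suppose $h$ and $\pi$ depend on $\sigma$ alone. Let $T\ge1/(\varepsilon r_1)$, and draw the date uniformly from $[0,T)$. There are nested partitions $\mathcal I_\theta$ of $[0,T)$ into intervals, depending only on $T$ and the speeds, such that for every measurable $\xi:[0,T)\to\Sigma$ and every initial profile,*
$$\int_0^1\mathsf E\,\big|w_\theta-W(\mathsf E[\xi\mid\mathcal I_\theta])\big|\,d\theta\le C\sqrt{\varepsilon\log(2/\varepsilon)}.$$
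*In particular, (4.15) holds with a mean absolute error of the same order.*

*Proof.* Let $\xi_j$ be the conditional expectation of $\xi$ given the partition of $[0,T)$ into $2^j$ equal intervals. Let $j(\theta)\ge0$ be the level whose intervals have length in $[1/(\varepsilon r_\theta),\,2/(\varepsilon r_\theta))$, and let $\mathcal I_\theta$ be that partition. Put $n=\lceil\log_2(2/\varepsilon^2)\rceil$. Intervals of level $j(\theta)+n$ have length at most $\varepsilon/r_\theta$.

Fix $\theta$, and write $r=r_\theta$ and $j=j(\theta)$. On a cell of $\mathcal I_\theta$ that starts at $t_0$, the function $\xi_j$ is constant. So $u=\sigma_\theta-\xi_j$ satisfies
$$u(t)=e^{-r(t-t_0)}u(t_0)+\int_{t_0}^tre^{-r(t-\tau)}\big[(\xi-\xi_{j+n})+(\xi_{j+n}-\xi_j)\big](\tau)\,d\tau.$$
The first term averages at most $C\varepsilon$ over the cell. The primitive of $\xi-\xi_{j+n}$ vanishes at the endpoints of all intervals of level $j+n$, and is therefore bounded by $C\varepsilon/r$. Integration by parts bounds the contribution of $\xi-\xi_{j+n}$ by $C\varepsilon$. Thus
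$$\mathsf E|u|\le C\varepsilon+\mathsf E|\xi_{j+n}-\xi_j|.$$
Let $v$ be the difference between $p_\theta$ and the stationary model shares at $\xi_j$. As in Lemma 4.1, $v$ contracts at rate $r\underline h$ on each cell and has a forcing term of size $Cr|u|$. Hence $\mathsf E|v|\le C\varepsilon+C\,\mathsf E|u|$.

The sequence $(\xi_j)$ is a bounded martingale, so its increments are orthogonal and the sum of their mean squares is at most $C$. Each value of $j(\theta)$ is taken by a share of at most $\varepsilon$ of the types. Therefore
$$\int_0^1\mathsf E|\xi_{j(\theta)+n}-\xi_{j(\theta)}|^2d\theta=\sum_{i\ge0}\mathsf E|\xi_{i+1}-\xi_i|^2\,\operatorname{Leb}\{\theta:j(\theta)\le i<j(\theta)+n\}\le Cn\varepsilon.$$
The Cauchy-Schwarz inequality completes the proof. □

Equation (4.15) is a substantive restriction. If $\xi=f(x)$ and the economy is hereditarily determinate, its only solution is the ordinary equilibrium. To see this, let $b_\theta$ be the integrand, and put $Z_\theta=Z(\theta,\int_\theta^1b_\phi\,d\phi)$. By nesting, $Z_\theta$ is $\mathcal I_\theta$-measurable, so $\mathsf E|b_\theta-B(Z_\theta)|\le C\,\mathsf E|x-Z_\theta|$. The first inequality in (4.13) and Gronwall's inequality give $x=Z_1=Z(1,0)$ almost surely.

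**4.6. Discussion.** E-stability combines two different sources of instability. A real eigenvalue above one means that a deviation reinforces itself. Non-real eigenvalues cause trouble only through the lag with which agents respond. Dispersion spreads that lag over so many time scales that little of it acts at any one frequency. What remains is the first source, which is also the source of multiplicity in partial economies.

This does not contradict Hart and Mas-Colell (2003), whose dynamics have the aggregate itself as their state. Extra state variables are known to help, as with the derivative terms of Shamma and Arslan (2005). In the same way, calibrated forecasting is known to yield correlated equilibrium (Foster and Vohra (1997)). Those results equip each agent with a more elaborate rule. Here the individual rule is unchanged, and the improvement comes from the population.

Given $B$ and the initial forecasts, the tracing path does not depend on the test, the redraw probabilities, or the shape of the distribution of speeds. That distribution only sets the clock $s(t)$.

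## 5. ANOTHER EXAMPLE

**5.1. The Misspecified Cobweb.** Consider the model used by Branch and Evans (2006) and by Cho and Kasa,
$$P_n=\alpha P_n^e+\beta_1u_{1,n-1}+\beta_2u_{2,n-1}+\epsilon_n,\qquad\alpha<1,$$
where $P^e$ is the average forecast. Let $u_1$, $u_2$ and $\epsilon$ be mutually independent, centered, i.i.d. Gaussian sequences. Model $i$ regresses the price on $u_i$ alone, and a share $x$ of the agents uses model 1. Treat estimation as instantaneous, so that the fitted coefficients are $\beta_1/(1-\alpha x)$ and $\beta_2/(1-\alpha(1-x))$.

Given $x$, each fitted model correctly describes the joint law of its own variables. An exact test that uses only those variables rejects at its nominal size. So $h_1=h_2=1$, and $r_\theta$ is proportional to the size of the agent's test. If sizes are $e^{-S_\theta/\eta}$ and $S_\theta$ has a bounded density, then $\varepsilon=O(\eta)$.

After a rejection, let the agent choose by a logit in mean squared error with intensity $\varphi>0$. The dynamics are (2.2), with
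$$\log\frac{B(x)}{1-B(x)}=\varphi\left[\frac{\beta_1^2\operatorname{Var}u_1}{(1-\alpha x)^2}-\frac{\beta_2^2\operatorname{Var}u_2}{(1-\alpha(1-x))^2}\right].$$
If $\alpha<0$, then $B$ is nonincreasing and Theorem 4.4(b) applies. If $\alpha>0$, then $B$ is nondecreasing and the tracing path may fold.

**5.2. Cascades.** In this monotone case the dynamics can be followed through a fold. Let all types start from the share $x_0$, and label the models so that $B(x_0)\ge x_0$. Put $\Phi_s(z)=(1-s)x_0+sB(z)$, and let $z_-(s)$ be its smallest fixed point in $[x_0,1]$.

**Proposition 5.1.** *Let $B:[0,1]\to[0,1]$ be Lipschitz and nondecreasing, and consider (2.2) with this initial condition. Take speed distributions and dates along which $\varepsilon\to0$ and $s(t)\to s$. If $z_-$ is continuous at $s$, then $x(t)\to z_-(s)$.*

*Proof.* Let $\tilde s(t)=\int_0^1(1-e^{-r_\theta t})\,d\theta$. By (3.6), $\tilde s(t)=s(t)+O(\varepsilon)$. Equation (2.2) gives
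$$x(t)=x_0+\int_0^t\big[B(x(t-\tau))-x_0\big]\,d\tilde s(\tau).$$
Start Picard iteration from the constant $x_0$. By induction, every iterate is nondecreasing in time and lies between $x_0$ and $z_-(\tilde s(t))$ on $[0,t]$. The same holds for their limit $x$, so $\limsup x(t)\le z_-(s)$.

Fix $n$. Keeping only lags $\tau\le t/n$ in the integral gives
$$x((j+1)t/n)\ge\Phi_{\tilde s(t/n)}\big(x(jt/n)\big).$$
Since $\tilde s(t/n)\to s$, it follows that $\liminf x(t)\ge\Phi_s^n(x_0)$. These iterates increase to $z_-(s)$ as $n\to\infty$. □

The function $z_-$ jumps if $(z-x_0)/(B(z)-x_0)$ turns down before it first reaches one. At such a jump, the activation of an arbitrarily small further share of cautious agents leads a fixed positive share of the population to change models.

## 6. CONCLUDING REMARKS

This paper has shown that differences in how readily agents abandon their models can change both whether they learn and what they learn. With enough dispersion, hereditary determinacy implies global learnability, and a regular tracing path selects the equilibrium. In the setting of Theorem 4.7, beliefs remain approximately rational relative to nested information even when learning does not converge.

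The results have limits. The rejection hazards are primitives, and are not derived from a particular sequential test. Speed must scale an agent's whole procedure. If models also differ in their large deviation rates, the dispersion required depends on those differences, and I have not treated the case in which both grow at the same rate. Dispersion also takes time: the slowest and fastest agents differ by a factor exponential in $1/\varepsilon$, and the general constants are far more conservative than the calculation in Section 2.

The main open problem is the path beyond a failure of regularity in more than one dimension. Theorem 4.7 restricts what can happen there, but does not say which equilibrium with nested information appears.
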